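\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times,booktabs,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\CONS}{\textnormal{\textsc{Cons}}}
\newcommand{\ERM}{\textnormal{\textsc{Erm}}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\prn}[1]{\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{Distilling a Chain-of-Thought Ensemble\\ Is Exponentially Harder than Training It}
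\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altabaa, Lafferty, and Montasser showed that a majority vote of $O(\log T)$ generators, trained with a consistency oracle, learns chains-of-thought of length $T$ from the optimal number $O(d/\eps)$ of demonstrations, where $d$ is the VC dimension. To distill the vote into a single generator, they use unlabeled prompts and a stronger oracle, which minimizes the number of incorrect chains. We prove that a stronger oracle is necessary, and we determine the cost of doing without it. Given unlimited unlabeled prompts and $Q\gtrsim\log T$ calls to an oracle that minimizes any sum of losses on windows of $w$ tokens, finding a single accurate generator takes
\[
\Theta\prn{\frac d\eps\cdot\min\set{\frac Tw,\ 1+\frac{d\log(T/\eps)}{d+\log Q}}}
\]
demonstrations. The same formula, without the term $T/w$, holds for the consistency oracle. So for that oracle, and for all windows up to $T/\log(T/\eps)$, distillation at the optimal rate takes $(T/\eps)^{\Theta(d)}$ calls. We also show that the smallest ensemble reachable at the optimal rate with subexponentially many calls has $\Theta(\log(2T/w))$ members. Finally, assuming that random linear codes are hard to decode, we give an explicit class with a polynomial-time consistency algorithm on which every efficient single-generator learner loses a factor of $\log T$.
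\end{abstract}

\section{Introduction}

An ensemble can generalize better than any of its members, but it is more expensive to deploy. For a language model this expense recurs at every generated token. The usual remedy is \emph{distillation} \cite{BCN06,HVD15}: the ensemble acts as a teacher and labels a large pool of prompts, and a single student is trained on the result. Since prompts are cheap, this appears to give the accuracy of the ensemble at the price of one more training run. Is one more run enough? Can the student be trained in the same way as the members of the ensemble? If not, how much of the ensemble has to be kept? We study these questions in a setting where the statistical advantage of the ensemble is precisely understood.

\paragraph{A Model of Distillation.}
We work in the framework of Joshi et al.~\cite{Joshi25}, with tokens $\Sigma=\set{0,1}$. A generator $f\colon\Sigma^\star\to\Sigma$ is run on a prompt $x$ by repeatedly appending its output to its input. The first $T$ outputs form its chain-of-thought (CoT), written $f^{(1:T)}(x)$. The learner receives $n$ demonstrations $(x,f_\star^{(1:T)}(x))$, with prompts drawn independently from a distribution $P_X$ and with $f_\star$ in a class $\Fc$ of VC dimension at most $d$. Its goal is a small CoT risk,
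\[
\err(f):=\Pr_{x\sim P_X}\bigl[f^{(1:T)}(x)\neq f_\star^{(1:T)}(x)\bigr].
\]
To model an unlimited supply of unlabeled prompts, we give $P_X$ to the learner.

A training run is modeled as a call to an oracle. The oracle $\CONS$ finds a generator that reproduces a given list of chains whenever one exists. The oracle $\ERM_w$ minimizes an arbitrary weighted sum of losses, each of which looks at no more than $w$ consecutive generated tokens. Thus $\ERM_1$ covers every objective that adds up per-token losses on supplied prefixes, whether these come from the data, a teacher, or an earlier student. At the other extreme, $\ERM_T$ can minimize the number of incorrect chains.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Reference}&\textbf{Oracle}&\textbf{Calls}&\textbf{Generators}&\textbf{Demonstrations}\\
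\midrule
\cite{Joshi25}&$\CONS$&$1$&$1$&$O(d\log(2T)\log(2/\eps)/\eps)$\\
\cite[Theorem 1]{ALM26}&$\CONS$&$O(\log 2T)$&$O(\log 2T)$&$\Theta(d/\eps)$\\
\cite[Proposition 1]{ALM26}&$\ERM_T$&$O(\log 2T)$&$1$&$\Theta(d/\eps)$\\
\midrule
\textbf{Theorem~\ref{thm:main}}&$\CONS$ or $\ERM_w$, $w\le T/\Lambda$&up to $2^{O(d)}$&$1$&$\Theta(d\Lambda/\eps)$\\
\textbf{Theorem~\ref{thm:main}}&$\CONS$ or $\ERM_w$, $w\le T/\Lambda$&$(T/\eps)^{\Theta(d)}$&$1$&$\Theta(d/\eps)$\\
\textbf{Theorem~\ref{thm:votes}}&$\ERM_w$&$O(\log 2T)$&$O(\log(2T/w))$&$\Theta(d/\eps)$\\
\bottomrule
\end{tabular}
\caption{Resources for reaching CoT risk $\eps$ at constant confidence, with $\Lambda=\log(T/\eps)$. Unlabeled prompts are allowed from the third row on. Improving the order of the ensemble size in the last row takes $2^{\Omega(d)}$ calls once $d\gg\log\log T$.}
\label{tab:comparison}
\end{table}

\paragraph{Prior Work.}
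Table~\ref{tab:comparison} collects the relevant bounds. Joshi et al.~\cite{Joshi25} proved that one call to $\CONS$ learns with a $\log T$ overhead in the number of demonstrations. Hanneke, Mehalel, and Moran~\cite{HMM26} gave a bound free of $T$, and Li~\cite{Li26} obtained the optimal rate $O(d/\eps)$. Both use predictors outside $\Fc$. Li also showed that a uniformly random consistent generator can need $\Omega(d\log T/\eps)$ demonstrations \cite[Theorem~6.2]{Li26}. That lower bound concerns one learning rule, which makes no use of unlabeled prompts.

Our starting point is the work of Altabaa, Lafferty, and Montasser~\cite{ALM26}. They attain the optimal rate by bagging $O(\log T)$ calls to $\CONS$. They then show that the vote can be distilled into one member of $\Fc$ without further demonstrations, so there is no statistical obstacle to using a single generator. Their two steps use different oracles, however. A few of the teacher's chains are wrong, so its output need not be consistent with any generator in $\Fc$, and the student is therefore trained with $\ERM_T$. This leaves the following question:
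\begin{center}
\emph{Can the ensemble be distilled efficiently with the oracle that trained it,\\ or with any token-level training objective?}
\end{center}

\section{Our Contributions}

The answer is no, and we determine the full trade-off. Let $n_w(d,T,\eps,Q)$ be the number of demonstrations needed to output a single generator in $\Fc$ of risk at most $\eps$, with probability $9/10$, given $P_X$ and $Q$ adaptive calls to $\ERM_w$. Section~\ref{sec:defs} gives the formal definition. We include the consistency oracle through the conventions $\ERM_0:=\CONS$ and $T/0:=\infty$.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
For all $d\ge100$, $T\ge1$, $w\in\set{0,\dots,T}$, $0<\eps\le2^{-14}$, and $Q\ge64\log_2(2T)$,
\[
n_w(d,T,\eps,Q)=\Theta\prn{\frac d\eps\cdot\min\set{\frac Tw,\ 1+\frac{d\log(T/\eps)}{d+\log Q}}},
\]
where the implied constants are universal.
\end{restatable}

\begin{remark}[Consequences]
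Consider $\CONS$, or $\ERM_w$ for any $w\le T/\log(T/\eps)$.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=2pt]
\item \emph{Exponentially many calls are no better than one.} With $2^{O(d)}$ calls, $\Omega(d\log(T/\eps)/\eps)$ demonstrations are needed. One call to $\CONS$ already achieves this bound without unlabeled prompts.
\item \emph{The optimal rate costs $(T/\eps)^{\Theta(d)}$ calls.} Training the teacher at the same rate costs $O(\log 2T)$ calls.
\item \emph{Binary classification.} For $T=1$ and $w=0$, the theorem concerns proper PAC learning with a known marginal. Removing the classical $\log(1/\eps)$ factor takes $(1/\eps)^{\Theta(d)}$ consistency calls.
\end{itemize}
The lower bound applies to all learners in the model, whether or not they construct a teacher.
\end{remark}

The matching upper bounds use the two procedures below. The first resamples until it finds a batch on which the teacher makes no mistakes. The second cuts the teacher's chains into pieces that fit in the window of the oracle. We write $\Delta(f,g):=\Pr_{x\sim P_X}[f^{(1:T)}(x)\ne g^{(1:T)}(x)]$.

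\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\centering\textbf{Algorithm 1: Distillation by Resampling}\par}
\textbf{Input:} Teacher $h$, marginal $P_X$, batch size $N$, budget $Q$, and a $\CONS$ oracle.\par
1. For each $i=1,\dots,\floor{Q/2}$:\par
\hspace*{1.25em}2. Draw $N$ fresh prompts from $P_X$ and label them with the chains of $h$.\par
\hspace*{1.25em}3. Let $g_i$ be the answer of $\CONS$ on this batch.\par
\textbf{Output:} A generator $g_i$ minimizing $\Delta(g_i,h)$.
\end{minipage}}

\medskip
\fbox{\begin{minipage}{0.92\linewidth}
{\centering\textbf{Algorithm 2: Distillation by Reweighting Pieces}\par}
\textbf{Input:} Teacher $h$, marginal $P_X$, accuracy $\eps$, size $M$, and an $\ERM_w$ oracle with $w\ge1$.\par
1. Choose a finite set $X_0$ of prompts with $P_X(X_0)\ge1-\eps/2$.\par
2. For $x\in X_0$, cut $h^{(1:T)}(x)$ into $L=\ceil{T/w}$ pieces of length at most $w$. Let $\miss_{x,j}(f)\in\set{0,1}$ indicate that $f$, started from $x$ followed by the first $j-1$ pieces, fails to generate piece $j$.\par
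3. For each $i=1,\dots,M$:\par
\hspace*{1.25em}4. For $x\in X_0$, let $\pi_{i,x}$ be the distribution on $[L]$ with $\pi_{i,x}(j)\propto2^{\sum_{i'<i}\miss_{x,j}(f_{i'})}$.\par
\hspace*{1.25em}5. Use $\ERM_w$ to find $f_i$ minimizing $\sum_{x\in X_0}P_X(x)\sum_{j}\pi_{i,x}(j)\,\miss_{x,j}(f)$.\par
\textbf{Output:} The token-by-token majority vote $\MAJ(f_1,\dots,f_M)$.
\end{minipage}}
\end{center}

If a single generator is out of reach, one might settle for a smaller ensemble. Our second result shows that Algorithm~2 achieves all the compression that is available with subexponentially many calls.

\begin{theorem}
\label{thm:votes}
Let $1\le w\le T$, $L=\ceil{T/w}$, and $0<\eps\le1/8$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Some learner uses $O(d/\eps)$ demonstrations and $O(\log 2T)$ calls to $\ERM_w$, and attains risk $\eps$ with a majority vote of $\ceil{4\log_2(2L)}$ generators.
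\item There is a universal constant $C$ with the following property. Let $A\ge1$, $1\le M\le(\log L)/(CA)$, and $d\ge C\log\log L$. If a learner uses at most $Ad/\eps$ demonstrations and $Q$ calls to $\ERM_w$, and attains risk $\eps$ with a weighted majority vote of $M$ generators, then
\[
Q+M\ge\tfrac1{20}\exp\bigl(e^{-CA}d\bigr).
\]
\end{enumerate}
\end{theorem}

Take $w=1$, $A$ constant, and $d\gg\log\log T$. Then no token-level method with $2^{o(d)}$ calls improves on the ensemble size $O(\log T)$ of \cite{ALM26} by more than a constant factor. Some condition of the form $d\gtrsim\log\log T$ is needed, because $O(2^d)$ voters always suffice \cite[Remark~2]{ALM26}. We do not claim that the dependence on $A$ in (b) is optimal.

The first two theorems treat $\Fc$ as a black box. The third applies to learners that know the class completely. In the \emph{decoding problem} with parameters $(k,\alpha)$, one is given a uniformly random $H'\in\mathbb F_2^{k\times2k}$ together with $H'\xi'$, where $\xi'$ has independent Bernoulli$(\alpha)$ entries, and must find $\xi'$. This is the syndrome form of learning parity with noise \cite{BFKL93}. It is conjectured to be hard even for noise rates far below $1/\log k$ \cite{Alekhnovich03}.

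\begin{theorem}
\label{thm:lpn}
For every $s\ge1$ and $T=2^\ell\ge4$, there is an explicit class $\Fc_{s,T}$ of VC dimension at most $d:=13s$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Generators can be evaluated, and $\CONS$ can be implemented, in time polynomial in $s$, $T$, and the input length.
\item Suppose that an algorithm, given $n\le s\log_2T$ demonstrations and an explicit table of $P_X$, outputs the parameters of a generator in $\Fc_{s,T}$ of risk at most $1/25$ with probability $9/10$, for every target and every finitely supported $P_X$. Then one run of it, on an input constructed in time $\mathrm{poly}(s,T)$, solves the decoding problem with parameters $(s\ell,1/\ell)$ with probability at least $9/10-e^{-s}-2^{-s\ell/4}$.
\end{enumerate}
\end{theorem}

For example, take $s=T$. By (a), bagging learns this class in polynomial time from $O(d)$ demonstrations. By (b), if decoding at noise rate $\Theta(1/\log k)$ is hard, every polynomial-time learner that outputs one generator needs $\Omega(d\log T)$ demonstrations, even when it knows $P_X$.

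\section{Overview of Proof Ideas}

The usual lower bounds for proper learning conceal the support of the marginal distribution \cite{MHS19,BHMZ20}. That route is closed here. The learner knows $P_X$ and can build an accurate teacher, so it already knows $f_\star$ on almost every prompt. We must instead show that this knowledge does not help it extract a good generator from the oracle. The following description is informal.

\paragraph{Hiding the Target Among Decoys.}
We identify a generator with a binary matrix, whose rows are its chains on the different prompts. The class consists of a random target and about $e^D$ random \emph{decoys}. A decoy is nonzero on roughly an $\eps$ fraction of the rows, and the target on roughly an $\eps/K$ fraction. The all-zero predictor is thus an accurate teacher, while every decoy is an inaccurate student. Since decoys have density about $\eps/T$, we can take $D\asymp d\log(T/\eps)$ and keep the VC dimension below $d$. It remains to show that the oracle can answer every query with a decoy.

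\paragraph{Re-dealing Independent Targets.}
If the target simply had fewer ones than the decoys, minimizing the number of ones would reveal it. We therefore let each row of the target repeat one sparse string $K$ times, and we form a decoy by splicing together segments of $K$ independent targets. The $K$ cyclic ways of splicing use each segment exactly once. Hence any objective that is a sum over short windows has the same total on the $K$ spliced matrices as on the $K$ targets. It follows that if the target reaches some objective value with probability $\rho$, a decoy reaches it with probability at least $\rho^K/K$ (Lemma~\ref{lem:redeal}). The argument makes no assumption on the signs or sizes of the weights.

\paragraph{Balancing Demonstrations and Calls.}
To survive $Q$ queries we take $\rho\approx1/Q$, which requires $K\log Q\lesssim D$. Decoys must also be able to agree with the demonstrations. These contain about $n\eps/K$ nonzero rows, each of which a decoy matches with probability about $\eps/T$, so we need $n\lesssim Kd/\eps$. Finally, each of the $K$ segments must be longer than a window, so $K\lesssim T/w$, and matching the zero rows requires $K\lesssim\log(T/\eps)$. The largest admissible $K$ gives Theorem~\ref{thm:main}. A second way of re-dealing, which makes all small sets of decoys err together, gives Theorem~\ref{thm:votes}.

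\paragraph{Erasures Versus Errors.}
In Theorem~\ref{thm:lpn}, the target is specified by a syndrome. A query that excludes all decoys leaves so few rows unspecified that consistency becomes erasure decoding, which is linear algebra. Distillation amounts to correcting the teacher's errors, whose locations are unknown.

\section{Technical Definitions}
\label{sec:defs}

We write $[m]=\set{1,\dots,m}$, use $\circ$ for concatenation, and let $\log$ denote the natural logarithm. Throughout, $\Lambda:=\log(T/\eps)$.

\paragraph{Oracles.}
For $w\ge1$, a query to $\ERM_w$ is a finite list of strings $u_i,v_i\in\Sigma^\star$ with $1\le|v_i|\le w$, and weights $\lambda_i\in\mathbb R$. A query to $\CONS$ is a finite list of pairs $(u_i,v_i)\in\Sigma^\star\times\Sigma^T$. The corresponding objectives are
\[
W(f)=\sum_i\lambda_i\,\1\{f^{(1:|v_i|)}(u_i)\ne v_i\}
\qquad\text{and}\qquad
W(f)=\1\{\exists i:\ f^{(1:T)}(u_i)\ne v_i\}.
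\]
An oracle is any deterministic rule that returns a minimizer of $W$ over $\Fc$. In particular, $\CONS$ may be called on a list that is not realizable, and the learner can see from the answer that this was the case. For $w\ge1$, one call to $\ERM_w$ simulates a call to $\CONS$, by placing unit weight on every next-token prediction along the listed chains.

\paragraph{Learners.}
A learner is given $d,T,w,\eps$, the marginal $P_X$, and the demonstrations. It may be randomized, has unlimited computation, and sees each returned generator in full. It has no other access to $\Fc$. It outputs $M$ generators with nonnegative weights summing to one. Their weighted majority vote emits, at each step, a token supported by weight at least $1/2$. The learner \emph{attains risk $\eps$} if, for every class of VC dimension at most $d$, every oracle for it, every $f_\star\in\Fc$, and every $P_X$, with probability at least $9/10$ all its outputs lie in $\Fc$ and their vote has risk at most $\eps$. We let $n_w(d,T,\eps,Q)$ be the least $n$ for which this is possible with $M=1$ and at most $Q$ calls to $\ERM_w$.

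\paragraph{Known Guarantees.}
The upper bounds use two known facts.

\begin{lemma}[{\cite[Theorem~1]{ALM26}, with $\delta=1/20$}]
\label{lem:teacher}
From $n\ge4$ demonstrations and $\ceil{\log_2(40T)}$ calls to $\CONS$, bagging produces a generator $h$, not necessarily in $\Fc$, with $\err(h)=O(d/n)$ with probability at least $19/20$.
\end{lemma}

\begin{lemma}[following \cite{BEHW89,Joshi25}]
\label{lem:cons}
There is a universal $C_1$ such that the following holds for $\eps\le1/8$ and $N=\ceil{C_1d\Lambda/\eps}$. With probability at least $9/10$, every $f\in\Fc$ consistent with $N$ independent demonstrations has $\err(f)\le\eps/4$.
\end{lemma}

\begin{proof}
Which of $2N$ given chains a generator reproduces is determined by its values on $2NT$ fixed prefixes. By the Sauer--Shelah lemma, there are at most $(2eNT/d)^d$ possibilities. The double-sampling bound of \cite{BEHW89} then bounds the failure probability by $2(2eNT/d)^d2^{-\eps N/8}$, which is at most $1/10$ for large $C_1$.
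\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We recall the statement, then prove the upper bounds, and then develop the lower bound.

\mainthm*

\subsection{Analysis of the Two Algorithms}

\begin{lemma}[Resampling]
\label{lem:resample}
Let $N$ be as in Lemma~\ref{lem:cons}, let $Q\ge64$, and suppose $\eta:=\err(h)\le\min\set{\eps/4,(\log Q)/(4N)}$. Then the output of Algorithm~1 has risk at most $\eps$ with probability at least $19/20$.
\end{lemma}

\begin{proof}
Let $G$ be the set of prompts on which $h$ generates the correct chain. A batch lies inside $G$ with probability $(1-\eta)^N\ge e^{-2\eta N}\ge Q^{-1/2}$. Conditionally on this event, it consists of $N$ independent demonstrations under $P_X(\cdot\mid G)$. By Lemma~\ref{lem:cons}, $g_i$ then has risk at most $\eps/4$ under that distribution with probability at least $9/10$, in which case $\Delta(g_i,h)\le\eps/4+\eta$. The probability that no batch succeeds is at most $\exp(-0.9\floor{Q/2}/\sqrt Q)\le e^{-3}<1/20$. If some batch succeeds, the triangle inequality for $\Delta$ bounds the risk of the output by $\eps/4+2\eta\le\eps$.
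\end{proof}

\begin{lemma}[Reweighting]
\label{lem:reweight}
Let $\eta:=\err(h)$. In Algorithm~2, $\err(f_1)\le(L+1)\eta+\eps/2$. If $M\ge4\log_2(2L)$, then $\err(\MAJ(f_1,\dots,f_M))\le7\eta+\eps/2$.
\end{lemma}

\begin{proof}
Put $\gamma_i(x):=\sum_j\pi_{i,x}(j)\,\miss_{x,j}(f_i)$. The target misses no piece on prompts where $h$ is correct, so its objective value in step~5 is at most $\eta$. Hence
\begin{equation}
\label{eq:gamma}
\sum_{x\in X_0}P_X(x)\gamma_i(x)\le\eta\qquad\text{for every }i.
\end{equation}
If the chains of $f_1$ and $h$ differ on $x\in X_0$, then $f_1$ misses a piece, so $\gamma_1(x)\ge1/L$. By \eqref{eq:gamma}, such prompts have mass at most $L\eta$. Adding the mass outside $X_0$ and the risk of $h$ gives the first claim.

Now suppose that the chains of the vote and of $h$ differ on $x\in X_0$. At the first difference, at least $M/2$ voters disagree with $h$, and all of them miss the piece containing that token. Round $i$ multiplies the total unnormalized weight of the pieces of $x$ by $1+\gamma_i(x)$, so
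\[
2^{M/2}\le\sum_{j=1}^L2^{\sum_{i\le M}\miss_{x,j}(f_i)}=L\prod_{i=1}^M(1+\gamma_i(x))\le2^{M/4}\exp\Bigl(\sum_{i=1}^M\gamma_i(x)\Bigr).
\]
Thus $\sum_i\gamma_i(x)\ge(M/4)\log2\ge M/6$. By \eqref{eq:gamma}, such prompts have mass at most $6\eta$, and the second claim follows as before.
\end{proof}

\subsection{Hiding the Target Among Decoys}
\label{sec:decoys}

\paragraph{Matrix Generators.}
Encode the elements $x\in[m]$ by distinct strings $\langle x\rangle$ of a common length, all ending in $1$. For $a\in\set{0,1}^{m\times T}$, define
\[
f_a(\langle x\rangle\circ u):=a_{x,|u|+1}\quad\text{for }|u|<T,\qquad f_a:=0\quad\text{on all other strings}.
\]
The chain of $f_a$ on $\langle x\rangle$ is the row $a_x$. From a string that does not begin with some $\langle x\rangle$, every $f_a$ generates only zeros, because appending zeros cannot complete an encoding. We identify $f_a$ with $a$ and $\langle x\rangle$ with $x$. The VC dimension of a class of such generators is the largest number of entries shattered by its matrices.

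For $w\ge1$, call a function of a matrix \emph{$w$-local} if it is a sum of terms that each depend on at most $w$ consecutive entries of one row. Call it \emph{$0$-local} if it is the indicator of lying outside a subcube, that is, outside a possibly empty set defined by prescribing some entries. On matrix generators, the objective of every query to $\ERM_w$ is $w$-local. Fixing some of the rows in a $w$-local function leaves a $w$-local function of the others.

\paragraph{The Random Class.}
Let $\mu,\nu$ be distributions on $\set{0,1}^T$, and let $D\ge10$ and $R=\floor{e^D}$. Draw a target $a$ with independent rows from $\mu$. Independently, draw decoys $b^1,\dots,b^R$, all of whose rows are independent with law $\nu$. Let $\Fc=\set{b^1,\dots,b^R,a}$, and let the oracle return the first minimizer in this order. The marginal $P_X$ is fixed in advance and is supported on $[m]$ and the empty prompt.

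We say that $\nu$ \emph{$K$-dominates} $\mu$ if, for every number of rows, every $w$-local $W$, and every $\theta\in\mathbb R$, matrices $a$ and $b$ with independent rows from $\mu$ and $\nu$, respectively, satisfy
\begin{equation}
\label{eq:dominate}
\Pr[W(b)\le\theta]\ge\tfrac1K\Pr[W(a)\le\theta]^K.
\end{equation}
The next lemma turns this comparison for one fixed objective into a bound for adaptive queries.

\begin{lemma}[Decoys]
\label{lem:decoy}
Let $K\ge2$, and suppose that
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\nu$ $K$-dominates $\mu$;
\item $n\cdot P_X([m])\cdot\E_{r\sim\mu}[\log(1/\nu(r))]\le D/40$;
\item $K\log(20(Q+M))\le D/4$.
\end{enumerate}
Consider any learner that uses $n$ demonstrations and at most $Q$ calls, and outputs $M$ generators. With probability at least $0.79$ over the class, the demonstrations, and the learner, every output that belongs to $\Fc$ is a decoy.
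\end{lemma}

\begin{proof}
The plan is to run the learner with the target removed from the oracle, and to show that restoring it changes no answer. Fix the learner's randomness. For each output $g$, append a consistency query listing the chains of $g$ on all of $[m]$. If $g\in\Fc$, the answer is $g$. It therefore suffices to show that all of the at most $Q':=Q+M$ answers are decoys.

Let $S$ be the sample and $U\subseteq[m]$ the set of rows that it reveals. A decoy agrees with the target on $U$ with probability $\sigma:=\prod_{x\in U}\nu(a_x)$. Since $U$ is independent of $a$ and $\E|U|\le nP_X([m])$, condition (ii) gives $\E\log(1/\sigma)\le D/40$. By Markov's inequality, $\sigma\ge e^{-D/4}$ with probability at least $0.9$. Condition on a sample with this property. The remaining rows of $a$ are still independent with law $\mu$, and they are independent of the decoys.

Let $\rho:=1/(10Q')$. For each $w$-local $W$, let $\theta_W$ be the least $\theta$ with $\Pr[W(a)\le\theta\mid S]\ge\rho$. Then
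\begin{equation}
\label{eq:quantile}
\Pr[W(a)<\theta_W\mid S]\le\rho.
\end{equation}
Applying \eqref{eq:dominate} to the rows outside $U$, and then $K\le2^K$ and (iii), we find that a fresh decoy $b$ satisfies
\begin{equation}
\label{eq:fresh}
\Pr[W(b)\le\theta_W]\ge\sigma\rho^K/K\ge e^{-D/4}(20Q')^{-K}\ge e^{-D/2}.
\end{equation}

In the \emph{shadow run}, the learner receives $S$, each query is answered by the first minimizer among the decoys alone, and we stop after at most $Q'$ queries. Call $W$ \emph{uncovered} if $W(b^i)>\theta_W$ for all $i\in[R]$. Fix indices $(i_1,\dots,i_j)$ with $0\le j<Q'$, and consider the query, if any, that the learner would make after receiving $b^{i_1},\dots,b^{i_j}$. It is independent of the other decoys, of which there are at least $R-Q'$. Condition (iii) gives $Q'\le e^{D/8}$, so $R-Q'\ge e^D/2$. By \eqref{eq:fresh}, this query is uncovered with probability at most $\exp(-e^{D/2}/2)$. Every query of the shadow run arises from one of at most $R^{Q'}$ index sequences. So the shadow run makes an uncovered query with probability at most
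\[
\exp\bigl(De^{D/8}-e^{D/2}/2\bigr)\le0.01,
\]
where we used $D\ge10$.

The shadow run depends only on $S$ and the decoys. By \eqref{eq:quantile}, with probability at least $1-Q'\rho=0.9$, each of its queries satisfies $W(a)\ge\theta_W$. If this holds and none of its queries is uncovered, then for each of them some decoy is at least as good as the target. The true oracle prefers decoys, so by induction the true run coincides with the shadow run. The three failure probabilities sum to at most $0.21$.
\end{proof}

We will verify domination by the following coupling.

\begin{lemma}[Re-dealing]
\label{lem:redeal}
Let $w\ge1$, and let $r^1,\dots,r^K$ be independent with law $\mu$. Suppose they can be coupled with rows $\tilde r^1,\dots,\tilde r^K$, each with law $\nu$, so that on every window of at most $w$ consecutive positions, the restrictions of $\tilde r^1,\dots,\tilde r^K$ are a permutation of the restrictions of $r^1,\dots,r^K$. Then $\nu$ $K$-dominates $\mu$.
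\end{lemma}

\begin{proof}
Apply the coupling independently in every row. This gives independent matrices $a^1,\dots,a^K$ distributed as $a$, and matrices $\tilde a^1,\dots,\tilde a^K$ that are each distributed as $b$. For a $w$-local $W$, we have $\sum_jW(\tilde a^j)=\sum_jW(a^j)$, term by term. So if $W(a^j)\le\theta$ for all $j$, then $W(\tilde a^j)\le\theta$ for some $j$. A union bound gives $\Pr[W(a)\le\theta]^K\le K\Pr[W(b)\le\theta]$.
\end{proof}

We also need to control the VC dimension. Call a random matrix \emph{$(q,I)$-sparse} if each entry is either identically zero or a copy of a prescribed coordinate of a random vector $v\in\set{0,1}^I$ satisfying $\Pr[v_i=1\ \forall i\in Y]\le q^{|Y|}$ for all $Y\subseteq[I]$.

\begin{lemma}[VC dimension]
\label{lem:vc}
Let $s\ge1$ be an integer. Suppose that a decoy can be generated as the entrywise OR of two, possibly dependent, $(q,I)$-sparse matrices. If $e^D\le(4q)^{-s/4}$ and $I(4q)^{2^{s-3}}\le1/100$, then $\Fc$ has VC dimension less than $10s$ with probability at least $0.98$.
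\end{lemma}

\begin{proof}
Consider the $R$ independent vectors underlying the first parts of the decoys, and fix $s$ coordinates. To shatter them, at least $2^{s-1}$ of the vectors must each have at least $s/2$ ones there. One vector does so with probability at most $2^sq^{s/2}=(4q)^{s/2}$. Hence some $s$ coordinates are shattered with probability at most
\[
I^s\bigl(R(4q)^{s/2}\bigr)^{2^{s-1}}\le\bigl(I(4q)^{2^{s-3}}\bigr)^s\le1/100.
\]
The same holds for the second parts. Outside these two events, the Sauer--Shelah lemma shows that each family of parts has at most $(10e)^s$ patterns on any $10s$ entries. So $\Fc$ has at most $(10e)^{2s}+1<2^{10s}$ patterns there.
\end{proof}

\subsection{The Hard Instance}

\begin{lemma}
\label{lem:hard}
Under the assumptions of Theorem~\ref{thm:main}, put $s=\floor{d/10}$ and $D=s\Lambda/8$. If an integer $K$ satisfies
\begin{equation}
\label{eq:K}
8\le K\le\min\set{\frac T{2w},\ \Lambda,\ \frac{D}{4\log(40Q)}},
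\end{equation}
then $n_w(d,T,\eps,Q)>sK/(10240\,\eps)$.
\end{lemma}

\begin{proof}
We have $s\ge10$ and $\Lambda\ge9$, so $D\ge10$. Let $m=\ceil{8D/\eps}$, and let $P_X$ be uniform on $[m]$. Put $B=T$ if $w=0$, and $B=\floor{T/(2K)}\ge w$ otherwise. Let $p=8\eps/(KB)$, and let $z^1,\dots,z^K\in\set{0,1}^B$ have independent Bernoulli$(p)$ entries.

\emph{The rows for $w=0$.} Let $\mu$ be the law of $z^1$, and $\nu$ the law of the entrywise OR of $z^1,\dots,z^K$. A decoy is then distributed as the OR of $K$ independent targets. Every sublevel set of a $0$-local function is a subcube, and subcubes are closed under OR. Hence $\nu$ $K$-dominates $\mu$.

\emph{The rows for $w\ge1$.} For $y_1,\dots,y_K\in\set{0,1}^B$, let $[y_1,\dots,y_K]$ be the row $y_1\circ0^B\circ\cdots\circ y_K\circ0^B$, padded with zeros to length $T$. Toss one fair coin and define, with superscripts modulo $K$,
\[
r^j=[z^j,\dots,z^j],\qquad
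\tilde r^j=\begin{cases}r^j&\text{on heads},\\ [z^{j+1},\dots,z^{j+K}]&\text{on tails}.\end{cases}
\]
Let $\mu$ be the common law of the $r^j$, and $\nu$ that of the $\tilde r^j$. A window of length at most $w\le B$ meets at most one of the $K$ segments. So Lemma~\ref{lem:redeal} applies, and $\nu$ $K$-dominates $\mu$.

The rest of the proof treats both cases together.

\emph{The class has small VC dimension.} Let $q=32\eps/T$. For $w=0$, the entries of a decoy are independent with mean at most $Kp\le q$, so the decoy is itself $(q,mT)$-sparse. For $w\ge1$, we have $KB\ge T/4$ and thus $p\le q$. The heads rows and the tails rows of a decoy then form two $(q,mT)$-sparse matrices. Since $\eps/T\le2^{-14}$, we have $4q\le e^{-\Lambda/2}$, and so $e^D\le(4q)^{-s/4}$. Also $mT\le2s\Lambda e^\Lambda\le se^{2\Lambda}$ and $2^{s-4}\ge s+3$, which give
\[
mT(4q)^{2^{s-3}}\le se^{2\Lambda}e^{-(s+3)\Lambda}\le e^{-\Lambda}\le1/100.
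\]
By Lemma~\ref{lem:vc}, the VC dimension is at most $d$ with probability at least $0.98$.

\emph{Every decoy is inaccurate.} A row of a decoy is nonzero with probability at least $\frac12(1-(1-p)^{KB})\ge\frac12(1-e^{-8\eps})\ge3\eps$. A row of the target is nonzero with probability at most $pB=8\eps/K\le\eps$. So a given decoy differs from the target in each row independently with probability at least $2\eps$. By a Chernoff bound, its risk is at most $\eps$ with probability at most $e^{-\eps m/4}\le e^{-2D}$. Hence all decoys have risk greater than $\eps$ with probability at least $1-e^{-D}\ge0.99$.

\emph{Decoys can match the demonstrations.} Let $r$ be the target row built from a string $z$ with $|z|$ ones. We claim that
\[
\nu(r)\ge(p/2)^{|z|}(1-p)^{KB}.
\]
If $w=0$ or $z=0$, use the event that $z^1=z$ and all other $z^j$ vanish. Otherwise, use the event that $z^1=z$ and the coin shows heads. Since $K\le\Lambda$, we have $2/p\le KT/\eps\le e^{2\Lambda}$. Together with $\log(1/(1-p))\le2p$, this gives
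\[
\E_{r\sim\mu}\log\frac1{\nu(r)}\le pB\log\frac2p+2pKB\le\frac{16\eps\Lambda}K+16\eps\le\frac{32\eps\Lambda}K.
\]
So condition (ii) of Lemma~\ref{lem:decoy} holds whenever $n\le sK/(10240\,\eps)$. Condition (iii), with $M=1$, follows from \eqref{eq:K}.

For such $n$ and any learner, with probability at least $0.79-0.02-0.01>3/4$ the class has VC dimension at most $d$ and the output is either outside $\Fc$ or has risk greater than $\eps$. By averaging, the learner fails with probability greater than $3/4$ on some fixed class of VC dimension at most $d$, with a fixed target and oracle.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound we take the best of three learners. One call to $\CONS$ succeeds with $O(d\Lambda/\eps)$ demonstrations, by Lemma~\ref{lem:cons}. The other two first train the teacher of Lemma~\ref{lem:teacher}, which takes $\ceil{\log_2(40T)}\le Q/2$ calls. By Lemma~\ref{lem:resample}, Algorithm~1 then succeeds with
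\[
n=O\prn{\frac d\eps+\frac{dN}{\log Q}}=O\prn{\frac d\eps\prn{1+\frac{d\Lambda}{\log Q}}}.
\]
For $w\ge1$, Lemma~\ref{lem:reweight} shows that Algorithm~2 with $M=1$ succeeds with $n=O(dT/(w\eps))$. The upper bound follows because $\min\set{\Lambda,1+d\Lambda/\log Q}\le1+2d\Lambda/(d+\log Q)$.

For the lower bound, let $K$ be the integer part of the minimum in \eqref{eq:K}. Since $D\ge d\Lambda/160$ and $\log(40Q)\le2\log Q$,
\[
\min\set{\frac Tw,\ 1+\frac{d\Lambda}{d+\log Q}}=O(K+1).
\]
If $K\ge8$, Lemma~\ref{lem:hard} completes the proof. Otherwise we only need the bound $\Omega(d/\eps)$, and the classical argument \cite{EHKV89} applies with a known marginal. Let $\Fc$ consist of all $d\times T$ matrices supported on the first column, fix an oracle, and draw the target uniformly. Spread mass $4\eps$ uniformly on $[d]$ and put the rest on the empty prompt. If $n\le d/(32\eps)$, then with probability at least $1/2$ at least $3d/4$ rows are unseen. Given this, the output errs on at least half of them with probability at least $1/2$. So its risk is at least $3\eps/2$ with probability at least $1/4$.
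\end{proof}

\section{Distilling into a Smaller Ensemble}

The decoys of Lemma~\ref{lem:hard} rarely err at the same token, so a vote of a few of them can be accurate. To defeat votes, we re-deal individual tokens. This spreads the ones of a decoy thinly over most rows, while leaving enough of them that any $M$ decoys overlap.

\begin{proof}[Proof of Theorem~\ref{thm:votes}]
Part (a) follows from Lemmas~\ref{lem:teacher} and~\ref{lem:reweight}, with a teacher of risk at most $\eps/14$. For part (b), suppose that $Q+M<\frac1{20}\exp(e^{-CA}d)$. Let $C_0=2\cdot10^5$ and $s=\floor{d/10}$, and set
\[
K=\ceil{240e^{C_0A}},\qquad p=\frac3K,\qquad q=\frac{60}K,\qquad D=\frac{C_0As}4,\qquad m=\ceil{400MD}.
\]
We take $C$ sufficiently large in terms of $C_0$. The hypotheses imply $\log L\ge C$, so $L$ and $s$ are large. Moreover $K\le e^{CA/2}$, and hence $K^M\le\sqrt L$. Let $P_X$ spread mass $8\eps$ uniformly on $[m]$ and put the rest on the empty prompt.

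\emph{The rows.} Call the $L$ positions $1,w+1,\dots,(L-1)w+1$ \emph{active}. All rows vanish elsewhere. Let $z^1,\dots,z^K$ be independent Bernoulli$(p)$ bits with sum $J$, and let $r^j$ equal $z^j$ at every active position. Toss a coin that shows heads with probability $0.9$. If it shows heads and $1\le J\le60$, obtain $\tilde r^1,\dots,\tilde r^K$ by permuting the $K$ bits uniformly at random, independently at each active position, and call these rows \emph{scattered}. Otherwise let $\tilde r^j=r^j$.

Let $\mu$ and $\nu$ be the laws of $r^j$ and $\tilde r^j$, which do not depend on $j$. A window of length at most $w$ contains at most one active position, so $\nu$ $K$-dominates $\mu$ by Lemma~\ref{lem:redeal}. Since $\Pr[J=0]\le e^{-3}$ and $\Pr[J>60]\le1/20$, a row is scattered with probability at least $0.8$. Given that it is scattered, and given $J$, its active entries are independent Bernoulli$(J/K)$ variables, with $1/K\le J/K\le q$.

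\emph{The class has small VC dimension.} The scattered rows of a decoy and its remaining rows form two $(q,mL)$-sparse matrices. We have $4q\le e^{-C_0A}$, so $e^D\le(4q)^{-s/4}$. Also $m\le101C_0AMs\le s\log L$. Therefore $mL(4q)^{2^{s-3}}\le sL^2e^{-2^s}\le1/100$, where the last step uses $d\ge C\log\log L$. By Lemma~\ref{lem:vc}, the VC dimension is at most $d$ with probability at least $0.98$.

\emph{The learner finds only decoys.} Under $\nu$, the zero row has probability at least $(1-p)^K\ge e^{-6}$, and the row with ones at all active positions has probability at least $p/10$. Hence $\E_{r\sim\mu}\log(1/\nu(r))\le6+p\log(10/p)\le7$. The left side of condition (ii) in Lemma~\ref{lem:decoy} is thus at most $56Ad\le1120As\le D/40$. Condition (iii) holds because $K\log(20(Q+M))\le Ke^{-CA}d\le d\le D/4$. So with probability at least $0.79$, every output in $\Fc$ is a decoy.

\emph{Every small vote of decoys is inaccurate.} For a nonempty set $V$ of at most $M$ decoys, call a row \emph{lucky for $V$} if there is no active position at which all members of $V$ that are scattered in this row have a one. Each of the following events has probability at least $0.99$.
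\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Every decoy has at least $3m/4$ scattered rows. By Hoeffding's inequality, this fails with probability at most $Re^{-m/200}\le e^{-D}$.
\item Every $V$ has at most $m/8$ lucky rows. Rows are lucky independently, each with probability at most $(1-K^{-M})^L\le e^{-\sqrt L}\le e^{-16}$. So this fails with probability at most $R^M2^me^{-2m}\le e^{MD-m}$.
\item The target has at most $m/8$ nonzero rows. By Markov's inequality, this fails with probability at most $8p$.
\end{enumerate}
Assume all three, and take any weighted vote over a set $V$. Averaged over rows, the voters that are not scattered carry weight at most $1/4$. So in at least $m/2$ rows the scattered voters carry weight greater than $1/2$. At least $m/4$ of these rows are not lucky and are zero in the target. Matrix generators ignore the values of previously generated tokens, so the vote emits a one in each such row. Its risk is therefore at least $8\eps/4>\eps$.

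All the events above hold together with probability at least $0.74$. Averaging over the class contradicts the assumption that the learner attains risk $\eps$.
\end{proof}

\section{Hardness of Distillation for an Explicit Class}

We now replace the random class by a fixed one. The prompts carry an instance of the decoding problem, so knowing the class in advance does not reveal the target.

\paragraph{The Class.}
Let $k=s\ell$ and $m=3k$. Partition $[m]$ into $3s$ groups of size $\ell$, and number the nonempty subsets of each group by $1,\dots,T-1$. For $c\in\mathbb F_2^m$ and $Z\subseteq[m]$, define an $m\times T$ matrix $a(c,Z)$ as follows. Its last column is $c$. If $x\in Z$ lies in the group $G$, then row $x$ also has a one, called a \emph{marker}, in the column numbered by $Z\cap G$. All other entries are zero.

A \emph{tag} is a pair $\tau=(H,y)\in\mathbb F_2^{k\times m}\times\mathbb F_2^k$. Let $H_Z$ denote the columns of $H$ indexed by $Z$. A pair $(c,Z)$ is \emph{admissible} for $\tau$ if $c$ has at most $6s$ ones and
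\begin{equation}
\label{eq:admissible}
\text{either}\quad Z=\varnothing\text{ and }Hc=y,\qquad\text{or}\quad\text{the columns of $H_Z$ are linearly dependent.}
\end{equation}
Encode the pairs $(\tau,x)$ by \emph{headers} $\langle\tau,x\rangle$ of a common length, all ending in $0$. For each tag $\tau$ and admissible $(c,Z)$, define
\[
f_{\tau,c,Z}(\langle\tau,x\rangle\circ u):=a(c,Z)_{x,\,1+(|u|\bmod T)}\quad\text{for all }x\in[m],\ u\in\Sigma^\star,
\]
and let $f_{\tau,c,Z}$ output $1$ on all other strings. The class $\Fc_{s,T}$ consists of these generators and the constant $1$. Evaluation clearly takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
\emph{VC dimension.} Some generator vanishes on the whole of a shattered set. So all strings in the set carry the same tag $\tau$, and they read distinct matrix entries. Any pattern containing a zero must come from a generator with tag $\tau$. At most $6s+1$ of the entries lie in the last column, since otherwise a pattern with exactly one zero there would need more than $6s$ ones in $c$. In the rows of one group $G$, at most two of the entries lie in other columns. Indeed, a one at such an entry determines $Z\cap G$, so the patterns $110$ and $101$ cannot both occur on three of them. The total is at most $(6s+1)+2\cdot3s\le13s$.

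\emph{Consistency.} We describe the algorithm on a realizable list. On other lists, it returns the constant $1$ if the steps below fail to produce an admissible pair. If all listed chains equal $1^T$, return the constant $1$. Otherwise the list is realized by some $f_{\tau,c^0,Z^0}$. Appending ones cannot complete a header, so every generator with tag $\tau$ produces $1^T$ on prompts that do not begin with a header of tag $\tau$. We can therefore read off $\tau$ from any example whose chain contains a zero, and discard the examples without this tag. Each remaining example reveals an entire row of $a(c^0,Z^0)$, up to a known cyclic shift.

Let $U$ be the set of unrevealed rows, and define $Z$ group by group. If a revealed row in $G$ has a marker, let $Z\cap G$ be the subset that the marker names. Otherwise let $Z\cap G=U\cap G$. Then $Z\supseteq Z^0$, and $Z$ produces the correct markers in all revealed rows. There are two cases.
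\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=2pt]
\item The columns of $H_Z$ are dependent. Let $c$ agree with $c^0$ outside $U$ and vanish on $U$. Then $(c,Z)$ is admissible and consistent with the list, and we return it.
\item The columns of $H_Z$ are independent. Then so are those of $H_{Z^0}$, and \eqref{eq:admissible} forces $Z^0=\varnothing$ and $Hc^0=y$. No marker was revealed, so $Z=U$. The equation $Hc^0=y$ therefore determines the unrevealed entries of $c^0$ uniquely. We find them by Gaussian elimination and return $(c^0,\varnothing)$.
\end{itemize}
This proves (a).

\emph{The reduction.} Let $(H',H'\xi')$ be an instance of the decoding problem with parameters $(k,1/\ell)$. Draw $x_1,\dots,x_n$ uniformly from $[m]$. Since $n\le k$, we can choose a set $V\subseteq[m]$ of size $k$ that contains them. Form $H$ by placing $H'$ in the $2k$ columns outside $V$ and fresh uniform columns in $V$. Let $\xi$ equal $\xi'$ outside $V$ and have fresh Bernoulli$(1/\ell)$ entries in $V$. We can compute $y:=H\xi=H'\xi'+H_V\xi_V$. The matrix $H$ is uniform, $\xi$ has independent Bernoulli$(1/\ell)$ entries, and $(H,\xi)$ is independent of $x_1,\dots,x_n$.

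Let $\tau=(H,y)$, and let $P_X$ be uniform on the $m$ headers with tag $\tau$. Run the algorithm on $P_X$ and the examples $(\langle\tau,x_i\rangle,\,0^{T-1}\circ\xi_{x_i})$, which we know because $x_i\in V$.

The expected number of ones in $\xi$ is $3s$, so by a Chernoff bound it exceeds $6s$ with probability at most $e^{-s}$. There are at most $2^{m/4}$ vectors with at most $m/25$ ones, because the binary entropy of $1/25$ is less than $1/4$. Each nonzero one lies in the kernel of $H$ with probability $2^{-k}$. Hence, except with probability $2^{m/4-k}=2^{-k/4}$, every set of at most $m/25$ columns of $H$ is independent.

Fix $(H,\xi)$ with both properties. Then $f_{\tau,\xi,\varnothing}\in\Fc_{s,T}$, and the examples are independent demonstrations from this target. With probability at least $9/10$, the algorithm returns a generator of risk at most $1/25$. This generator must have the form $f_{\tau,c,Z}$, since all others err on every prompt. It errs on each $x\in Z$ and on each $x$ with $c_x\ne\xi_x$. Thus $|Z|\le m/25$, the columns of $H_Z$ are independent, and \eqref{eq:admissible} gives $Hc=y$. Now $c+\xi$ lies in the kernel of $H$ and has at most $m/25$ ones, so $c=\xi$. Its entries outside $V$ are $\xi'$, which proves (b).
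\end{proof}

\section{Additional Related Work}

\paragraph{Theory of Distillation.}
Urner, Shalev-Shwartz, and Ben-David~\cite{USB11} analyzed the use of unlabeled data to replace an expensive predictor by a cheap one. Boix-Adser\`a~\cite{Boix24} developed a PAC theory of distillation and pointed to trade-offs between computation and data as a direction for further work. In the terminology of Kim and Rush~\cite{KR16}, sequence-level distillation means training on sequences generated by the teacher. Our parameter $w$ describes the loss, and the lower bounds hold however the training sequences are produced.

\paragraph{Oracle Lower Bounds.}
Hiding one hypothesis from an optimization oracle is an established strategy. Montasser~\cite{Montasser26} uses it to bound the number of calls needed for adversarially robust learning in terms of the dual VC dimension. Dughmi and Pour~\cite{DP26} use it to show that semi-supervised instance-optimal learning is impossible with polynomially many calls to an ERM oracle. Their setting is the closest to ours, although the minimax rate that we ask for is attainable with few calls to a full ERM oracle. Exponential oracle lower bounds are also known in online learning \cite{HK16,VSGR26}. The union bound over transcripts in Lemma~\ref{lem:decoy} follows the description-length method of adaptive data analysis \cite{DFHPRR15}. What we add is the comparison \eqref{eq:dominate} and its proof by re-dealing, which handles all local objectives at once and yields a tight exponent.

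\paragraph{Algorithmic Ingredients.}
Resampling until a batch is free of errors, as in Algorithm~1, goes back to information-set decoding \cite{Prange62}, RANSAC \cite{FB81}, and learning with malicious errors \cite{KL93}. Algorithm~2 adapts the per-example multiplicative weights of Feige, Mansour, and Schapire~\cite{FMS15}, with the pieces of a chain in place of the corruptions of an input.

\paragraph{Computational Sample Complexity.}
Cryptographic gaps between the sample complexities of efficient and unrestricted learners were established by Decatur, Goldreich, and Ron~\cite{DGR99} and by Servedio~\cite{Servedio00}. In Theorem~\ref{thm:lpn}, the optimal rate is attainable efficiently by an ensemble and inefficiently by a single generator, and only the combination is hard. The markers used there are a variant of the construction of Montasser, Hanneke, and Srebro~\cite{MHS19}, in which a class of small VC dimension has a loss class of large VC dimension.

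\section*{AI Disclosure}
The results and text of this paper were produced by Claude, an AI system. The proofs have not been independently refereed.

\end{document}
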